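# Low-degree minimax risk of learning low-rank softmax distributions

Claude

*Autonomous unpublished manuscript*

We study how many i.i.d. one-hot samples an efficient estimator needs to learn $X=\exp(H)/\sum_{i,j}\exp(H_{i,j})$ to total variation error $\varepsilon$, where $H\in\mathbb R^{d\times d}$ has rank $r$ and entries bounded by $B$. With unlimited computation, $O(rd/\varepsilon^2)$ samples suffice for every $B$. In polynomial time, a max-norm constrained likelihood estimator uses $O(rdB^2/\varepsilon^4)$ samples. We prove that low-degree methods cannot essentially improve the second bound. Over a wide range of parameters, every estimator of polylogarithmic degree needs $(d/\varepsilon^2)(rB^2/\varepsilon^2)^{1-\delta}$ samples, for any fixed $\delta>0$. The model is exactly specified and the estimator may output a matrix of any rank. The gap is superpolynomial in $r$ and $\log d$, even at constant accuracy.

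## 1 Introduction

Word embedding models assign to a pair $(i,j)$ the probability

$$f(H)_{i,j}=\frac{\exp(H_{i,j})}{\sum_{a,b}\exp(H_{a,b})},\qquad \operatorname{rank}(H)\le r.$$

Rathnashyam, Mohammadi Amiri and Gittens [RAG] give a minimax lower bound of order $\sqrt{rd/n}$ for this model. They analyze a nuclear norm penalized estimator that comes within a logarithmic factor, and they ask for algorithms that match the lower bound. Their analysis requires the logits to be bounded by a constant, so that all pairs are about equally likely. Co-occurrence data are far from this regime. We ask what rate is computationally attainable when the logit range $B$ grows.

**Contributions.**

1. We prove that estimators of polylogarithmic degree incur error $(rB^2d/n)^{1/4}$, up to an arbitrarily small power of $rB^2/\varepsilon^2$. Up to that factor, this matches a polynomial-time upper bound in $r$, $B$, $d$ and $n$ simultaneously.
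2. We show that any estimator that beats this rate solves a testing problem on which all polynomials of polylogarithmic degree fail.
3. We obtain the hard distributions by running a private information retrieval scheme inside a real low-rank matrix.

**Implications.** Low-degree estimators cannot match the minimax rate, even up to logarithms. Their error has exponent $1/4$ instead of $1/2$, and it depends polynomially on a logit range that costs nothing statistically. These statements are unconditional. Their extension to all polynomial-time estimators is conditional on the low-degree conjecture for our testing problem.

### 1.1 Applications

- **Word embeddings.** At embedding dimension $O(\log d)$, a corpus of $O(d\log d)$ pairs determines the distribution to constant accuracy. For any fixed $A$, low-degree estimators can need more than $d(\log d)^A$ pairs.
- **Contingency tables.** Tables with low-rank probabilities can be learned efficiently at nearly the optimal rate [JO20]. Our results indicate that tables with low-rank log-probabilities cannot.

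### 1.2 Roadmap

Section 2 gives background and Section 3 states the results. Section 4 derives the lower bounds from one construction, Lemma 7, which is proved in Appendix A. Appendix B states the published tools we use.

## 2 Background and related works

### 2.1 Probability theory preliminary

We write $\|X-X'\|_{\rm TV}=\frac12\|X-X'\|_1$ with the entrywise $\ell_1$ norm. Pinsker's inequality states that $2\|X-X'\|_{\rm TV}^2\le D_{\rm KL}(X\|X')$. For a vector $\sigma$ and an index set $F$, let $\sigma_F=\prod_{e\in F}\sigma_e$. A function on $\{\pm1\}^E$ expands as $P(\sigma)=\sum_F\hat P(F)\sigma_F$, and its norms are taken under the uniform measure.

### 2.2 Linear algebra preliminary

Rank is subadditive under sums and submultiplicative under entrywise products. The max-norm $\gamma_2(H)$ is the minimum, over factorizations $H=UV^\top$, of the largest row norm of $U$ times the largest row norm of $V$. Its balls have semidefinite descriptions.

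### 2.3 Learning theory preliminary

Let $\Theta(r,B)$ be the set of $d\times d$ matrices with rank at most $r$ and entries in $[-B,B]$. The risk of an estimator is

$$\mathfrak R(\hat X)=\sup_{H\in\Theta(r,B)}\mathbf E\|\hat X-f(H)\|_{\rm TV}.$$

An estimator has *degree at most $L$* if each entry is a polynomial of degree at most $L$ in the observed counts and is nonnegative on every data set. We do not restrict its coefficients or its rank, and its entries need not sum to one. Remark 9 treats polynomials of arbitrary sign.

Polylogarithmic degree is a standard proxy for efficient computation that captures spectral methods [Hop18, KWB22, SW22]. The low-degree conjecture predicts that natural noisy testing problems that defeat such polynomials also defeat polynomial-time algorithms. Some general formulations of it have counterexamples [HW21, BHJK25], so we keep our unconditional statements separate.

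### 2.4 Related works

For low-rank probability matrices, efficient estimators with nearly linear sample complexity appear in [HKKV18, JO20, CKT24]. Norm-constrained estimators and their slow rates are familiar from matrix completion [SS05, DPVW14, CZ13]. Those rates are statistically optimal over norm balls. In our class the rank is exactly low, so the obstruction is computational.

The hardness results for matrix completion in [HMRW14, CH25] require a low-rank output. Zhang, Wainwright and Jordan [ZWJ14] prove a computational gap in sparse regression for estimators with sparse output. We place no such condition on the output. The hard observation pattern also cannot be chosen freely here, because the low-rank logits must generate it.

Our lookup matrix is a real-valued version of the two-server retrieval scheme of Dvir and Gopi [DG16], in a form close to [ABL25]. It rests on the two-modulus polynomials of [FW81, BBR94]. It is known that low sign rank is compatible with very small discrepancy [BVW07, She08]. We need this for a large hidden family of matrices on one fixed pattern. Hiding a rank-one signal behind unknown layer signs is the mechanism of [LZZ24].

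## 3 Model classes and observation model

### 3.1 Observation model

We observe $n$ independent cells drawn from $X=f(H)$. The empirical frequency matrix is $Y$, and the counts are the entries of $nY$.

### 3.2 Model classes and main results

We begin with two benchmarks, both obtained by standard arguments.

**(M1) Arbitrary logits, unlimited computation.**

**Proposition 1.** *Some estimator has risk $O(\sqrt{rd/n})$ on $\Theta(r,\infty)$.*

**(M2) Logit range $B$, polynomial time.**

**Proposition 2.** *For $B\ge1$, an estimator computable in time $\operatorname{poly}(d,n,B)$ has risk $O((rB^2d/n)^{1/4})$ on $\Theta(r,B)$.*

**(M3) Logit range $B$, low degree.** For a target error $\varepsilon$, put

$$K=B/\varepsilon,\qquad R=rK^2.$$

Proposition 2 says that $O(dR/\varepsilon^2)$ samples suffice. Fix $\delta,\nu\in(0,1)$ and $A\ge1$. Let $C_\delta$ be a sufficiently large constant depending only on $\delta$.

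**Assumption 3.** *The dimension $d$ is sufficiently large in terms of $\delta,\nu,A$, and*

$$\varepsilon\le\tfrac1{32},\quad B\ge(\log d)^3,\quad K\ge(\log d)^{C_\delta A},\quad r\ge C_\delta\log d+K^\nu,\quad R\le e^{(\log d)^{1-\delta}}.$$

**Theorem 4.** *Under Assumption 3, if*

$$n\le \frac d{\varepsilon^2}\left(\frac{rB^2}{\varepsilon^2}\right)^{1-\delta},$$

*then every estimator of degree at most $(\log d)^A$ has risk greater than $\varepsilon$ on $\Theta(r,B)$.*

At the largest permitted $n$, this reads $\varepsilon\asymp R^{-\delta/4}(rB^2d/n)^{1/4}$. The next result concerns arbitrary estimators.

**Theorem 5.** *Under Assumption 3, let $n=\lfloor dR^{1-\delta}/\varepsilon^2\rfloor$. There are distributions $\mathcal P,\mathcal Q$ on data sets of size $2n$ with the following properties.*

1. *Every polynomial $P$ of degree at most $(\log d)^A$ in the counts satisfies $|\mathbf E_{\mathcal P}P-\mathbf E_{\mathcal Q}P|\le d^{-\delta/40}\sqrt{\mathbf{Var}_{\mathcal Q}P}$.*
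2. *Any estimator with risk at most $\varepsilon$ on $\Theta(r,B)$ from $n$ samples yields a test of $\mathcal P$ against $\mathcal Q$ with advantage at least $1/2-o(1)$. The test uses a fixed list of cells and $\operatorname{poly}(d)$ additional time.*

**Corollary 6.** *There is an absolute constant $C$ such that the following holds for each $A\ge1$ and all large $d$. For $r=\lceil C\log d\rceil$ and $B=(\log d)^{CA}$, risk $1/32$ is attainable with $O(d\log d)$ samples. Estimators of degree at most $(\log d)^A$ need more than $d(\log d)^A$ samples.*

The corollary follows from Proposition 1 and Theorem 4 with $\delta=1/2$, $C=C_{1/2}+2$ and $\nu=1/(CA)$.

## 4 Proofs of main results

### 4.1 Lower bound overview

Our hard distributions place two cells on each edge of a known bipartite graph. A hidden sign determines which of the two is more likely. We need three properties.

1. **Low rank.** The signs extend to a low-rank matrix. Its entries off the graph are nearly $K$ times larger than its entries on the graph.
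2. **Self-generated pattern.** A low-rank penalty suppresses all cells off the graph.
3. **Small moments.** Products of few signs have small expectation. This requires removing short cycles.

Put $L=\lceil(\log d)^A\rceil+1$, $\theta=16\varepsilon$ and $\beta=\operatorname{artanh}\theta\le2\theta$. Under Assumption 3, $L\le R^{\delta/100}$ and $1/\theta\le R=d^{o(1)}$.

**Lemma 7.** *Under Assumption 3, there are integers $m,M$ with $M\ge K^{2-\delta/3}$ and $R^{1-\delta/4}\le mM\le R$, a set $E$ with $|E|\ge dmM^2/9$, distinct cells indexed by $(e,b)\in E\times\{\pm1\}$, and a random vector $z\in\{\pm1\}^E$ such that:*

*(a) For every value of $z$, some $H\in\Theta(r,B)$ gives these cells total probability at least $1-d^{-18}$. Conditioned on these cells, $f(H)$ equals*

$$X^z_{e,b}=\frac{1+\theta bz_e}{2|E|}.$$

*(b) With $\mu_F=\mathbf Ez_F$ and $\gamma=R^{-2\delta/3}/M$,*

$$\sum_{F\subseteq E,\ 1\le|F|\le L}\gamma^{|F|}\mu_F^2\le d^{-\delta/20}.$$

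### 4.2 Upper bound overview

**Proof of Proposition 1.** The set of cells where $f(H)>f(H')$ is the positive set of a matrix of rank at most $2r+1$. The entries of such a matrix are quadratic polynomials in $t=2d(2r+1)$ variables. If these sets shatter $s\ge t$ cells, Lemma 15 gives $2^s\le(16es/t)^t$. Their VC dimension is therefore $O(rd)$, and Lemma 16 applies. ■

**Proof of Proposition 2.** Let $\operatorname{lse}(W)=\log\sum_{i,j}e^{W_{i,j}}$. Let $\hat H$ minimize the convex function $\operatorname{lse}(W)-\langle Y,W\rangle$ over $\gamma_2(W)\le B\sqrt r$, to accuracy $1/n$. The ellipsoid method does this in polynomial time. By Lemma 14, $H$ is feasible and

$$D_{\rm KL}(X\|f(\hat H))\le\langle Y-X,\hat H-H\rangle+\frac1n\le4B\sqrt r\max_{x,y\in\{\pm1\}^d}x^\top(Y-X)y+\frac1n.$$

The maximum is over $4^d$ centered averages of $n$ independent signs, so its expectation is $O(\sqrt{d/n})$. The inequalities of Pinsker and Jensen finish the proof. ■

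### 4.3 Low-degree estimators

We first reduce the data to one sign per edge.

**Lemma 8.** *Draw at most $2dR^{1-\delta}/\varepsilon^2$ samples from $X^z$. The number of samples is $o(|E|)$. The data can be written as a function of a variable $\mathcal G$, independent of $z$, and signs $\sigma\in\{\pm1\}^E$, so that:*

- *Given $\mathcal G$, the counts are affine in $\sigma$, and every $\sigma$ gives a valid data set.*
- *Given $\mathcal G$ and $z$, the $\sigma_e$ are independent with means $\theta_ez_e$. Here $\theta_e$ depends only on $\mathcal G$ and is zero if $e$ is unobserved.*
- *For every $F\subseteq E$, $\mathbf E[L^{|F|}\theta_F^2]\le\gamma^{|F|}$.*

**Proof.** Let $\lambda$ be the number of samples divided by $|E|$. By Lemma 7,

$$\lambda\le\frac{18R^{-3\delta/4}}{\varepsilon^2M}\le18R^{-3\delta/4}K^{\delta/3}=o(1).$$

Let $\sigma_e$ be the first label $b$ observed on $e$, or a fair sign if there is none. Let $\mathcal G$ record the sequence of sampled edges, together with each label multiplied by the first label on its edge.

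Suppose $e$ is sampled $n_e\ge1$ times and its relative labels sum to $a$. The likelihood of its labels is $e^{\beta z_e\sigma_ea}/(2\cosh\beta)^{n_e}$. Summing over $\sigma_e$ removes the dependence on $z_e$. This proves the first two claims, with $\theta_e=\tanh(\beta a)$, so that $|\theta_e|\le\beta n_e$.

A joint factorial moment of the multinomial counts $n_e$ of total order $s$ is at most $\lambda^s$. Hence $\mathbf E\theta_F^2\le(\beta^2(\lambda+\lambda^2))^{|F|}$. Finally, $2L\beta^2\lambda=O(LR^{-3\delta/4}/M)$, which is at most $\gamma$ for large $d$. ■

**Proof of Theorem 4.** Draw $z$ from Lemma 7, and first take the samples from $X^z$. With both sums restricted to $|F|<L$, define

$$S=\sum_{F\ne\emptyset}L^{|F|}\theta_F^2\mu_F^2,\qquad S_e=\sum_{F\not\ni e}L^{|F|}\theta_F^2\mu_{F\cup\{e\}}^2.$$

Lemmas 7 and 8 give $\mathbf ES\le d^{-\delta/20}$ and $\mathbf ES_e\le d^{-\delta/20}/\gamma=d^{-\delta/20+o(1)}$. Call $e$ *good* if it is unobserved and $S,S_e\le d^{-\delta/30}$. This event depends only on $\mathcal G$ and has probability $1-o(1)$, uniformly in $e$.

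Let $P\ge0$ have degree less than $L$ on $\{\pm1\}^E$. Lemma 13 and Hölder's inequality give

$$\Big(\sum_FL^{-|F|}\hat P(F)^2\Big)^{1/2}\le\|P\|_{1+1/L}\le\|P\|_1^{1-\frac2{L+1}}\|P\|_2^{\frac2{L+1}}\le8\hat P(\emptyset).$$

We have $\mathbf E[P\mid\mathcal G]=\sum_F\hat P(F)\theta_F\mu_F$. For unobserved $e$, we also have $\mathbf E[z_eP\mid\mathcal G]=\sum_{F\not\ni e}\hat P(F)\theta_F\mu_{F\cup\{e\}}$. For good $e$, the Cauchy–Schwarz inequality therefore gives

$$\mathbf E[P\mid\mathcal G]\ge(1-8\sqrt S)\hat P(\emptyset)\ge\tfrac12\hat P(\emptyset),\tag{1}$$

$$|\mathbf E[z_eP\mid\mathcal G]|\le8\sqrt{S_e}\,\hat P(\emptyset)\le16d^{-\delta/60}\,\mathbf E[P\mid\mathcal G].\tag{2}$$

For every $e$,

$$\sum_b|\hat X_{e,b}-X^z_{e,b}|\ge\frac\theta{|E|}-z_e(\hat X_{e,+}-\hat X_{e,-}).\tag{3}$$

Sum (3) over good edges and apply (2) to $P=\hat X_{e,\pm}$. Since $\|\hat X\|_1\le1+\|\hat X-X^z\|_1$,

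$$\mathbf E\|\hat X-X^z\|_1\ge(1-o(1))\theta-16d^{-\delta/60}\big(1+\mathbf E\|\hat X-X^z\|_1\big).$$

As $\theta\ge d^{-o(1)}$, some value of $z$ has $\mathbf E\|\hat X-X^z\|_{\rm TV}\ge(8-o(1))\varepsilon$.

Take the corresponding $H$. Then $\|f(H)-X^z\|_{\rm TV}\le d^{-18}$. Since $n\le d^2$, with probability $1-o(1)$ all samples from $f(H)$ fall in the cells $(e,b)$. Conditioned on this event they are i.i.d. from $X^z$. The loss is nonnegative, so the risk at $H$ is at least $(8-o(1))\varepsilon$. ■

**Remark 9.** Let $P$ have arbitrary sign and degree less than $L/2$. Then $|\mathbf E[z_eP\mid\mathcal G]|\le\sqrt{S_e}\|P\|_2$ for good $e$. Applying (1) to $P^2$ gives $\mathbf E[z_eP\mid\mathcal G]^2\le2d^{-\delta/30}\,\mathbf E[P^2\mid\mathcal G]$. So the low-degree mean squared error for $z_e$, in the sense of [SW22], is $1-o(1)$.

**Proof of Theorem 5.** Both distributions consist of $2n$ samples from $X^z$. Under $\mathcal P$, draw $z$ from Lemma 7. Under $\mathcal Q$, draw it uniformly from $\{\pm1\}^E$.

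The law of $\mathcal G$ is the same in both cases. Under $\mathcal Q$, the vector $\sigma$ is uniform given $\mathcal G$. Thus

$$|\mathbf E_{\mathcal P}P-\mathbf E_{\mathcal Q}P|=\Big|\mathbf E\sum_{F\ne\emptyset}\hat P(F)\theta_F\mu_F\Big|\le\sqrt{\mathbf E\,\mathbf{Var}_{\mathcal Q}(P\mid\mathcal G)}\,\sqrt{\mathbf ES},$$

which proves the first claim.

For the second claim, run the estimator on the first $n$ samples. On edges not yet observed, let $\hat z_e\in\{\pm1\}$ be the sign of $\hat X_{e,+}-\hat X_{e,-}$. Elsewhere let $\hat z_e=0$. Accept if the average of $b\hat z_e$ over the remaining samples $(e,b)$ exceeds $\theta/4$. Given $z$ and the first half of the data, this average has mean $\theta\langle z,\hat z\rangle/|E|$ and standard deviation at most $n^{-1/2}=o(\theta)$.

Under $\mathcal Q$, the quantity $\langle z,\hat z\rangle/|E|$ has mean zero and variance at most $1/|E|$. The test accepts with probability $o(1)$.

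Under $\mathcal P$, Lemma 7(a) and Markov's inequality give $\|\hat X-X^z\|_1\le4\varepsilon=\theta/4$ with probability at least $1/2-o(1)$. By (3), at most $|E|/4$ signs are then wrong. Hence $\langle z,\hat z\rangle/|E|\ge1/2-o(1)$, and on this event the test accepts with probability $1-o(1)$. ■

## 5 Discussion

The softmax preserves the statistical benefit of low rank. For low-degree methods it costs an extra factor of nearly $(B/\varepsilon)^2$ in samples, which is what the max-norm estimator pays.

Our results have two limits. First, we do not have a reduction from a standard cryptographic assumption. Second, the gap can be as large as $\exp((\log d)^{0.99})$, but it remains $d^{o(1)}$. We do not know whether exact softmax models of rank $d^{o(1)}$ can force efficient estimators to use $d^{1+\Omega(1)}$ samples. Real-valued analogues of the recent retrieval schemes in [PSM26] might weaken the requirement $r\ge K^\nu$.

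## A Proofs

This appendix proves Lemma 7.

### A.1 Choice of parameters

Decreasing $\nu$ weakens Assumption 3, so we may assume $\nu\le\delta/6$. Set $\eta=\delta/32$ and $Q=\lceil8^{1/\eta}\rceil$, and take $C_\delta\ge\max\{200/\delta,4Q^2\}$. Fix a power of two $\tau\ge\max\{16/\nu,48C_\delta A/\delta\}$. Put

$$M_*=K^{2-\delta/4},\qquad q_*=(\log d)^{\delta/(24\tau)},\qquad \kappa=\Big\lceil\frac{\log M_*}{\tau^2\log q_*}\Big\rceil,\qquad q_0=M_*^{1/(\tau^2\kappa)}\le q_*.$$

Either $\kappa=1$ or $q_0\ge\sqrt{q_*}$. In both cases $q_0^{\tau^2}\ge(\log d)^{C_\delta A}$. Choose a prime $q\in[q_0/2,q_0]$ and let

$$M_0=q^{\tau^2},\qquad M=M_0^\kappa,\qquad h=\sum_{s\le\tau}\binom{\tau^2}sq^{2s}\le q^{3\tau}\le(\log d)^{\delta/8}.$$

Since $q\to\infty$ and $\kappa\le2(\log d)^{1-\delta}$, for large $d$ we have

$$K^{2-\delta/3}\le M\le K^{2-\delta/4},\quad L^\kappa\le M^{\delta/100},\quad \kappa(h+1)^4=o(\log d),\quad (4h)^\kappa\le M^{4/\tau}\le K^\nu/4.\tag{4}$$

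Let $m$ be the largest power of two with $m(4h)^\kappa\le r/2$. Then $r/K^\nu\le m\le r$, so $R^{1-\delta/4}\le mM\le R$.

### A.2 A low-rank lookup matrix

**Lemma 10.** *There are a set $\mathcal C$ of $M_0^2$ colors, distinct vectors $u_c\in\{0,1\}^h$ for $c\in\mathcal C$, and a random matrix $\Phi$ indexed by $\{0,1\}^h\times\{0,1\}^h$ such that:*

1. *Always, $\operatorname{rank}\Phi\le4h$, $\max|\Phi|\le L^3\sqrt{M_0}$, and $\Phi(\rho,\rho\oplus u_c)\in\{\pm1\}$ for all $\rho,c$.*
2. *For each even $\ell$ with $2\le\ell\le L$, there is a function $\varphi$ on $\mathcal C^\ell$ with mean square at most $(L^3/M_0)^\ell$ such that, for all $\rho_1,\dots,\rho_\ell$,*
$$\Big|\mathbf E\prod_{a=1}^\ell\Phi(\rho_a,\rho_a\oplus u_{c_a})\Big|\le\varphi(c_1,\dots,c_\ell).$$
3. *Some integer matrix $V_0$, with rank at most $(h+1)^4$ and entries in $[0,3h^2]$, vanishes exactly at the pairs $(\rho,\rho\oplus u_c)$.*

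**Proof.** *Colors.* A color $c$ is a sequence of $\tau^2$ points $(c_i^1,c_i^2)\in\mathbb F_q^2$. Index the $h$ coordinates by pairs $(I,\alpha)$, where $I\subseteq[\tau^2]$, $|I|\le\tau$ and $\alpha\in(\mathbb F_q^2)^I$. Set $u_c(I,\alpha)=\mathbf 1\{c|_I=\alpha\}$. Any function of at most $\tau$ points of $c$ is linear in $u_c$, over any field.

*A hidden hash.* Assign an independent uniform slope $T(y_{<i})\in\mathbb F_q$ to each string $y_{<i}$ over $\mathbb F_q$ of length less than $\tau^2$. Define the leaf $y=y_T(c)\in\mathbb F_q^{\tau^2}$ recursively by $y_i=c_i^2-T(y_{<i})c_i^1$. For an arbitrary leaf $y$, put

$$t(c,y)=\sum_i\mathbf 1\{c_i^2-T(y_{<i})c_i^1\ne y_i\}.$$

Then $t(c,y)=0$ exactly when $y=y_T(c)$. For fixed $T$ and $y$, each indicator depends on one point of $c$.

By Lucas' theorem, $\sum_{s<\tau}\binom ts$ is odd exactly when $\tau\mid t$. Since $\binom ts$ is a sum of products of $s$ indicators, there is $a_y\in\mathbb F_2^h$ with

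$$\langle u_c,a_y\rangle=\mathbf 1\{\tau\mid t(c,y)\}\pmod2.$$

The real polynomial $\pi(t)=\prod_{s=1}^\tau(1-t/(s\tau))$ equals one at zero and vanishes at $\tau,2\tau,\dots,\tau^2$. Expanding it in the indicators gives $w_y\in\mathbb R^h$ with $\langle u_c,w_y\rangle=\pi(t(c,y))$. The entries of $w_y$ are bounded by a constant $D_\tau$ depending only on $\tau$.

*The matrix.* Draw independent fair signs $s_y$ for the $M_0$ leaves. Define

$$\Psi(\rho)=\sum_ys_y(-1)^{\langle\rho,a_y\rangle}w_y,\qquad \Phi(\rho,\rho')=\tfrac12\langle\rho\oplus\rho',\ \Psi(\rho)-\Psi(\rho')\rangle,$$

where $\rho\oplus\rho'$ is read as a real vector. Each of the $h$ terms of the inner product is a product of two matrices of rank at most two. So $\operatorname{rank}\Phi\le4h$.

Let $\rho'=\rho\oplus u_c$. The leaves with $\tau\nmid t(c,y)$ cancel in the difference. The leaves for which $t(c,y)$ is a positive multiple of $\tau$ vanish in the inner product. One leaf remains:

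$$\Phi(\rho,\rho\oplus u_c)=s_y(-1)^{\langle\rho,a_y\rangle},\qquad y=y_T(c).\tag{5}$$

By Hoeffding's inequality, every coordinate of every $\Psi(\rho)$ is at most $D_\tau L^2\sqrt{M_0}$ in absolute value, except with probability at most $2h2^he^{-L^4/2}\le M_0^{-L}$. The law of $\Phi$ is obtained by conditioning $(T,s)$ on this event. Since $hD_\tau\le L$, claim 1 follows.

*Moments.* Work with the unconditioned law of $(T,s)$, and let

$$\psi(c_1,\dots,c_\ell)=\mathbf E\prod_as_{y_T(c_a)}.$$

This is the probability that every leaf occurs an even number of times among the $y_T(c_a)$. By (5), the unconditioned moment in claim 2 is at most $\psi$ in absolute value. After conditioning, we can take $\varphi=2\psi+2M_0^{-L}$.

Let $(T',s')$ be an independent copy of $(T,s)$. Let $J$ be the joint law of $(y_T(c),y_{T'}(c))$ for a uniform color $c$. Lemma 13 gives

$$\mathbf E_{c_1,\dots,c_\ell}\psi^2=\mathbf E\Big(\sum_{y,y'}J(y,y')s_ys'_{y'}\Big)^\ell\le\ell^\ell\,\mathbf E\Big(\sum_{y,y'}J(y,y')^2\Big)^{\ell/2}.$$

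Lines of different slopes share one point, and equal lines share $q$ points. Let $\Lambda(c)$ count the levels at which the two paths of $c$ use the same slope. Then $J(y_T(c),y_{T'}(c))=M_0^{-2}q^{\Lambda(c)}$, and so

$$\mathbf E\psi^2\le(\ell/M_0)^\ell\ \mathbf E\,q^{\Lambda(c_1)+\dots+\Lambda(c_{\ell/2})}.\tag{6}$$

Parameterize each $c_a$ by its first coordinates and its leaf $y^{(a)}=y_T(c_a)$. These parameters are uniform and independent of $T,T'$. Condition on them and on $T'$. Follow the paths $y^{(1)},y^{(2)},\dots$ in order, revealing each slope of $T$ when it is first needed. At each step, the slope used by $T'$ is determined by what has already been revealed. So a new node contributes a factor of conditional mean at most $2$ to (6), and a previously visited node contributes at most $q$.

Let $O_a$ count the previously visited nodes on path $a$. Given the earlier leaves, $\Pr(O_a\ge i)\le(\ell/2)q^{-(i-1)}$. Hence the conditional mean of $q^{O_a}$ is at most $\tau^2q\ell$. The expectation in (6) is therefore at most $(2^{\tau^2}\tau^2q\ell)^{\ell/2}\le L^\ell$. Thus $\mathbf E\varphi^2\le16(L^2/M_0)^\ell\le(L^3/M_0)^\ell$.

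*The penalty.* With $u=\rho\oplus\rho'$, let

$$V_0=1-u(\emptyset)+\sum_i\Big(1-\sum_\alpha u(\{i\},\alpha)\Big)^2+\sum_{|I|\ge2,\ \alpha}\Big(u(I,\alpha)-u(I',\alpha|_{I'})\,u(I\setminus I',\alpha|_{I\setminus I'})\Big)^2,$$

where $I'$ is $I$ without its largest element. This is an integer in $[0,3h^2]$, and it vanishes exactly when $u$ is some $u_c$. For fixed $\rho'$ it is a polynomial of degree at most four in $\rho$, which gives the rank bound. ■

### A.3 Vertex masks

Give each vertex $v$ of a bipartite graph an independent fair sign $x_v$ and an independent uniform vector $\xi_v\in\mathbb F_2^{\log_2m}$. The matrix

$$\chi(v,v')=x_vx_{v'}(-1)^{\langle\xi_v,\xi_{v'}\rangle}$$

has rank at most $m$. The *cycle rank* of a connected graph is its number of edges minus its number of vertices, plus one.

**Lemma 11.** *If an edge set $F$ has a vertex of odd degree, then $\mathbf E\chi_F=0$. If $F$ is connected with all degrees even, and has $\ell\ge1$ edges and cycle rank $j$, then $(\mathbf E\chi_F)^2\le m^{4j-\ell}$.*

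**Proof.** The first claim follows from the signs $x_v$. For the second, a bilinear form of rank $s$ over $\mathbb F_2$ has bias $2^{-s}$. So $(\mathbf E\chi_F)^2=m^{-\varrho}$, where $\varrho$ is the $\mathbb F_2$-rank of the symmetric adjacency matrix of $F$.

Delete all vertices of degree at least four, or one arbitrary vertex if there is none. Since $\sum_v(\deg v-2)=2(j-1)$, we delete $s\le j$ vertices, and at most $j-1+s$ disjoint paths remain. A path on $t$ vertices has adjacency rank at least $t-1$. Hence

$$\varrho\ge(\ell-j+1-s)-(j-1+s)\ge\ell-4j.\qquad■$$

### A.4 The graph and the logits

**Lemma 12.** *Suppose a connected graph has girth greater than $g$ and fewer than $2^{\lfloor g/2\rfloor-1}$ vertices. Then its vertices can be ordered so that each one after the first has one or two earlier neighbors.*

**Proof.** By induction, it suffices to find a non-cut vertex of degree at most two. Take an end block, and let $v$ be its cut vertex, or any vertex if it has none. Suppose all other vertices of the block have degree at least three. Then the block contains at least $2^{\lfloor g/2\rfloor-1}$ non-backtracking walks of length $\lfloor g/2\rfloor$ from $v$. By the girth assumption their endpoints are distinct, a contradiction. ■

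**Proof of Lemma 7.** Put

$$k=\Big\lfloor\log_2\frac d{2m2^{\kappa h}}\Big\rfloor,\qquad p=2^{-k},\qquad n_0=m2^k,\qquad g=\Big\lfloor\frac k{4\log_2R}\Big\rfloor.$$

Then $2^k=d^{1-o(1)}$ and $g\ge(\log d)^\delta/5$. In particular, Lemma 12 applies to connected graphs of girth greater than $g$ with at most $L$ edges.

*Candidate edges and their signs.* Each side of the bipartite graph is a copy of $(\{0,1\}^h)^\kappa\times[n_0]$, of size $N\in(d/4,d/2]$. Consider a left vertex $v$ and a right vertex $v'$ with first components $\rho$ and $\rho'$. They form a *candidate edge of color* $c\in\mathcal C^\kappa$ if $\rho_t\oplus\rho'_t=u_{c_t}$ for all $t\le\kappa$. There are $M^2$ colors.

Take independent copies $\Phi_1,\dots,\Phi_\kappa$ from Lemma 10, independent of $\chi$, and define

$$Z(v,v')=\chi(v,v')\prod_{t=1}^\kappa\Phi_t(\rho_t,\rho'_t).$$

This matrix has rank at most $m(4h)^\kappa\le r/2$. On a candidate edge $e$ its value is a sign, which we call $z_e$.

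*Thinning by a low-rank rule.* Assign words $\omega(v)\in[Q]^k$ to the $2N\le4^k$ vertices so that any two words agree in at most $\eta k$ positions. A greedy choice works, since each word excludes at most $2^kQ^{(1-\eta)k}\le Q^k/4^k$ words.

Give each vertex an independent uniform table $\Gamma_v:[k]\times[Q]\to\{\pm1\}$, and let

$$V_1(v,v')=\sum_{i=1}^k\frac{1-\Gamma_v(i,\omega_i(v'))\,\Gamma_{v'}(i,\omega_i(v))}2.$$

Splitting each term according to $(\omega_i(v),\omega_i(v'))$ shows that $\operatorname{rank}V_1\le kQ^2+1$. Let $G_0$ consist of the candidate edges with $V_1=0$.

Let $F$ be a connected candidate subgraph with $\ell$ edges and cycle rank $j$, ordered as in Lemma 12. Exactly $j$ vertices have two earlier neighbors. Reveal the tables in this order. One earlier neighbor prescribes $k$ entries of the new table, and two prescribe at least $(2-\eta)k$ entries. Therefore

$$\Pr(F\subseteq G_0)\le p^{\ell-\eta j}.\tag{7}$$

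Every cycle has such an ordering, with $j=1$.

*Removing short cycles.* We use Erdős's deletion method. Each degree in $G_0$ is binomial with mean $\Delta=mM^2$, where $(\log d)^2\le\Delta\le R^2$. With probability $1-o(1)$, all degrees lie in $[\Delta/2,2\Delta]$. By (7), the expected number of cycles of length at most $g$ is at most

$$\sum_{\ell\le g}N(M^2n_0)^{\ell-1}p^{\ell-\eta}\le gNp^{1-\eta}2^{k/2}\le d^{0.6}.$$

Discard one vertex from each such cycle, and let $E$ be the set of remaining edges. It has girth greater than $g$. With probability $1-o(1)$,

$$|E|\ge N\Delta/2-2\Delta d^{0.7}\ge d\Delta/9.$$

*Proof of (b).* We bound the expectation of the sum in (b) over the tables. By Lemma 11, only subgraphs $F$ with all degrees even contribute. Each component is then traced by a closed walk that starts on the left and uses each edge once. Its length $\ell$ is even and greater than $g$.

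Encode this walk by its starting vertex, its color sequence, and one choice per step. A step reaches either a new vertex, for which there are at most $n_0$ choices given the color, or an old vertex, for which there are at most $L$. The number of steps to old vertices is the cycle rank $j\ge1$. For given colors there are thus at most $NL^{2j}n_0^{\ell-j}$ encodings.

Weight each encoding by the probability in (7) and by the bound of Lemma 11. Since $n_0p=m$, the total for given colors is at most

$$\sum_{j\ge1}NL^{2j}n_0^{\ell-j}\,p^{\ell-\eta j}\,m^{4j-\ell}=N\sum_{j\ge1}\Big(\frac{L^2m^42^{\eta k}}{n_0}\Big)^j\le d^{\eta+o(1)}.$$

This bound does not depend on the colors. It multiplies over components, because disjoint vertex sets have independent tables and masks.

It remains to sum the squared moment of the $\Phi_t$ over the color sequence of all of $F$. By Lemma 10, this sum is at most

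$$M^{2|F|}(L^3/M_0)^{\kappa|F|}=(ML^{3\kappa})^{|F|}.$$

By (4), $\gamma ML^{3\kappa}\le R^{-\delta/2}$. Summing over the number $s$ of components and over their lengths, the expectation is at most $\sum_{s\ge1}\zeta^s$, where

$$\zeta=d^{\eta+o(1)}\sum_{\ell>g}R^{-\delta\ell/2}\le d^{\eta+o(1)}2^{-\delta k/8}=d^{-3\delta/32+o(1)}.$$

By Markov's inequality, (b) holds with probability $1-o(1)$. Fix tables for which both (b) and the bound on $|E|$ hold.

*Proof of (a).* Use one row for each left vertex $v$ and two columns $(v',\pm1)$ for each right vertex $v'$. Treat the unused rows and columns as discarded, and extend all matrices above by zero. Let

$$V(v,v')=\sum_{t=1}^\kappa V_0(\rho_t,\rho'_t)+V_1(v,v')+\mathbf 1\{v\text{ discarded}\}+\mathbf 1\{v'\text{ discarded}\}.$$

This integer matrix vanishes exactly on $E$. By (4), its entries lie in $[0,2\log d]$ and its rank is at most $2Q^2\log d\le r/2$.

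Put $Z_*=L^{3\kappa}\sqrt M$, which bounds $|Z|$, and define

$$H_{v,(v',b)}=\beta b\,Z(v,v')-(\beta Z_*+20\log d)\,V(v,v').$$

Then $\operatorname{rank}H\le r$. Since $Z_*\log d\le L^{4\kappa}\sqrt M\le K^{1-\delta/8+8\delta/100}$,

$$\max|H|\le3\beta Z_*\log d+40(\log d)^2\le96BK^{-\delta/25}+40(\log d)^2\le B.$$

The cell $(e,b)$ has logit $\beta bz_e$, so the conditional distribution on these cells is $X^z$. Their total unnormalized weight is at least one. Every other cell has weight at most $d^{-20}$, so those cells have total probability at most $d^{-18}$. ■

## B Mathematical tools

**Lemma 13** (hypercontractivity, [OD14, Chapter 9]). *Let $P$ have degree at most $s$ on a Boolean cube. Then $\|P\|_\ell\le(\ell-1)^{s/2}\|P\|_2$ for $\ell\ge2$, and $\|P\|_2\le e^s\|P\|_1$. For $0\le\vartheta\le1$, $\sum_F\vartheta^{|F|}\hat P(F)^2\le\|P\|_{1+\vartheta}^2$.*

**Lemma 14** ([LMSS07] and Grothendieck's inequality). *For real matrices $H,W$ of the same size,*

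$$\gamma_2(H)\le\sqrt{\operatorname{rank}H}\,\max_{i,j}|H_{i,j}|,\qquad \langle W,H\rangle\le2\gamma_2(H)\max_{x,y}x^\top Wy,$$

*where $x,y$ range over sign vectors.*

**Lemma 15** (Warren; see [GJ95]). *For $s\ge t$, any $s$ polynomials of degree at most two in $t$ real variables take at most $(16es/t)^t$ sign patterns in $\{-,0,+\}^s$.*

**Lemma 16** (Yatracos; see [DL01]). *Suppose the sets $\{X>X'\}$, for $X,X'$ in a class of distributions, form a family of VC dimension at most $s$, where $s\ge1$. Then the minimum distance estimator has expected total variation error $O(\sqrt{s/n})$, uniformly over the class.*
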